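\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{lmodern,dsfont,amsmath,amsthm,amssymb,booktabs,enumerate}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathds{1}}
\newcommand{\de}{\mathrm{\,d}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PQD}{\mathrm{PQD}}
\newcommand{\LTD}{\mathrm{LTD}}
\newcommand{\TM}{\mathrm{TM}}
\newcommand{\TP}{\mathrm{TP}_2}
\newcommand{\Fr}{C^{\mathrm{Fr}}}

\title{\textbf{On the smallest Spearman's footrule for given Chatterjee's rank correlation under positive dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stochastically increasing copulas, Chatterjee's rank correlation $\xi$ and Spearman's footrule $\psi$ are known to satisfy $\xi\le\psi\le\sqrt{\xi}$.
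We study how much of the lower bound survives under four other notions of positive dependence.
For positively quadrant dependent copulas we determine the exact $(\xi,\psi)$-region, which is not closed.
For left tail decreasing copulas, $\psi=0$ is possible if and only if $\xi\le\frac34\arcsin\frac35-\frac3{10}$, and a unique copula attains this threshold.
For copulas that are totally positive as distribution functions, $\psi\ge\xi^3$ is the sharp bound when $\xi\le\frac13$, while this bound fails at every $\xi\in[0.53,1)$.
Copulas that are both left tail decreasing and right tail increasing satisfy $\psi\ge1-\sqrt{1-\xi}\ge\xi/2$, and the factor $\frac12$ is optimal.
In the last three classes, the lower boundary follows a square-root law as $\xi\to1$, and we find its exact constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

For a bivariate copula $C$, \emph{Chatterjee's rank correlation} and \emph{Spearman's footrule} are
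\[
\xi(C):=6\int_0^1\!\!\int_0^1(\partial_1C(u,v))^2\de u\de v-2,
\qquad
\psi(C):=6\int_0^1C(v,v)\de v-2,
\]
see \cite{chatterjee,dette} and \cite{genest}, respectively.
The first quantifies how nearly the second variable is a function of the first, and the second how well the two ranks agree.
Both vanish at $\Pi(u,v):=uv$ and equal one at $M(u,v):=\min\{u,v\}$.

Rockel \cite[Thm.~2.1]{rockel} proved that every copula satisfies $\psi\le\sqrt\xi$, with equality exactly for the Fr\'echet copulas $\Fr_\alpha:=(1-\alpha)\Pi+\alpha M$, $\alpha\in[0,1]$, which have $(\xi,\psi)=(\alpha^2,\alpha)$.
He also showed that the \emph{stochastically increasing} (SI) copulas, those that are concave in the first argument, fill the region $\xi\le\psi\le\sqrt\xi$, see \cite[Thm.~2.4]{rockel}.
So in this class, strong functional dependence forces the ranks to agree.
We ask how far this conclusion extends to other standard notions of positive dependence.
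With
\[
m(u,v):=\frac{C(u,v)}u,\qquad n(u,v):=\frac{v-C(u,v)}{1-u},
\]
a copula $C$ is called
\begin{itemize}
\item \emph{positively quadrant dependent} (PQD) if $C\ge\Pi$,
\item \emph{left tail decreasing} (LTD) if $m$ is non-increasing in $u$, \emph{right tail increasing} (RTI) if $n$ is non-increasing in $u$, and \emph{tail monotone} (TM) if it is both,
\item \emph{totally positive of order two} ($\TP$) if $C(u,v)C(u',v')\ge C(u,v')C(u',v)$ whenever $u\le u'$ and $v\le v'$.
\end{itemize}
The last condition concerns $C$ itself rather than a density, and is also known as left corner set decreasingness.
One has $\mathrm{SI}\Rightarrow\TM\Rightarrow\LTD\Rightarrow\PQD$ and $\TP\Rightarrow\LTD$, see \cite[Sec.~5.2]{nelsen}.
For each such class $\A$, put
\[
\RR_\A:=\{(\xi(C),\psi(C))\mid C\in\A\},\qquad
\phi_\A(x):=\inf\{\psi(C)\mid C\in\A,\ \xi(C)=x\}.
\]
All these classes contain the Fr\'echet copulas, so only the lower boundary $\phi_\A$ is in question.

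The inequality $\xi\le\psi$ also holds for lower semilinear copulas \cite{fuchsLSL}, but \cite[Rem.~2.6(d)]{rockel} gives an LTD copula with $(\xi,\psi)=(\frac12,\frac13)$.
For TM copulas, Spearman's rho $\rho$ dominates both $\xi$, by \cite[Thm.~1.2]{rockelKendall}, and $\psi$, by \cite{fuchswang}.
Together with $\rho\le1-\frac23(1-\psi)^2$ from \cite{kokol}, the first of these gives $1-\xi\ge\frac23(1-\psi)^2$.
Even with the exact $(\rho,\psi)$-region of \cite{ansariOT}, this route yields no positive lower bound on $\psi$ for $\xi\le0.3$.
The regions of $\xi$ and Blomqvist's beta for SI and PQD copulas were found in \cite{orenday}.
We know of no earlier sharp result on $\phi_\A$ for the four classes above.
Table~\ref{tab:summary} collects ours.
The PQD region is obtained in full.
In the other three classes, the exact boundary remains open outside the stated ranges.

\begin{table}[t]
\centering
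\begin{tabular}{llll}
\toprule
Class & Lower boundary $\phi(x)$ & $1-\phi(x)$ as $x\to1$ & Reference\\
\midrule
PQD & $0$, attained iff $x<\frac12$ & $1$ & Thm.~\ref{thm:pqd}\\[2pt]
LTD & $0$ iff $x\le\frac34\arcsin\frac35-\frac3{10}$ & $\sim\sqrt{3(1-x)/2}$ & Thms.~\ref{thm:ltd}, \ref{thm:near_one}\\[2pt]
$\TP$ & $x^3$ for $x\le\frac13$ & $\sim\sqrt{3(1-x)/2}$ & Thms.~\ref{thm:tp2}, \ref{thm:near_one}\\[2pt]
TM & $x/2+O(x^2)$ as $x\to0$ & $\sim\sqrt{(1-x)/2}$ & Thms.~\ref{thm:tm}, \ref{thm:near_one}\\[2pt]
SI & $x$ & $1-x$ & \cite[Thm.~2.4]{rockel}\\
\bottomrule
\end{tabular}
\caption{The infimum of $\psi$ given $\xi=x$ in five classes of positively dependent copulas.}
\label{tab:summary}
\end{table}

Like \cite{ansari,rockel}, we work with $h:=\partial_1C$.
Copulas are exactly the functions $C(u,v)=\int_0^uh(t,v)\de t$ for which $h\colon[0,1]^2\to[0,1]$ is measurable, non-decreasing in $v$, and satisfies $\int_0^1h(t,v)\de t=v$, see \cite[Lem.~1.1]{rockel}.
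Statements about $h(u,v)$ are meant for a.e.~$u$.
We have $\xi(C)=6\iint(h-v)^2$, and
\[
1-\xi(C)=6\int_0^1K(v)\de v,\qquad 1-\psi(C)=6\int_0^1d(v)\de v,
\]
where $K(v):=\int_0^1h(1-h)\de u$ and $d(v):=v-C(v,v)$.
Differentiation shows that LTD is equivalent to $h\le m$, and RTI to $h\ge n$.

Our problem amounts to \emph{maximizing} the convex functional $\xi$, so the Karush--Kuhn--Tucker conditions used in \cite{ansari,rockel} no longer certify optimality.
Instead, we trap $h$ between two functions, bound $h^2$ by the corresponding chord, and remove the derivative by the integration by parts formula
\begin{equation}\label{eq:parts}
\int_0^aP'(u)\frac{P(u)}u\de u=\frac{P(a)^2}{2a}+\frac12\int_0^a\frac{P(u)^2}{u^2}\de u,
\end{equation}
which holds for Lipschitz $P$ with $P(0)=0$.
For instance, $0\le h\le m$ shows that every LTD copula satisfies
\begin{equation}\label{eq:chord}
\int_0^1h^2\de u\le\frac{v^2}2+\frac12\int_0^1m^2\de u,
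\qquad\text{hence}\qquad
\xi(C)\le3\iint m^2-1.
\end{equation}
The following lemma, which adapts the mixing argument of \cite[Thm.~2.4]{rockel}, turns statements on boundaries into statements on regions.

\begin{lemma}[Filling the region]\label{lem:fill}
Let $\A\in\{\PQD,\LTD,\TM\}$ and $(x,y_0)\in\RR_\A$.
Then $\RR_\A$ contains $(t^2x,ty_0)$ for all $t\in[0,1]$ and $(x,y)$ for all $y\in[y_0,\sqrt x]$.
In particular, $\phi_\A$ is non-decreasing.
\end{lemma}

\begin{proof}
Let $C\in\A$ attain $(x,y_0)$.
The class is convex, and $tC+(1-t)\Pi$ attains $(t^2x,ty_0)$.
For $a\in(0,1]$, let $C^a$ equal $aC(u/a,v/a)$ on $[0,a]^2$ and $M$ elsewhere, and let $C^0:=M$.
On $(0,a)^2$, the functions $m$ and $n$ of this ordinal sum are $m(\frac ua,\frac va)$ and $n(\frac ua,\frac va)\frac{a-u}{1-u}$, which shows that $C^a\in\A$.
Moreover, $1-\xi(C^a)=a^2(1-x)$ and $1-\psi(C^a)=a^2(1-y_0)$.
Choose $a$ with $\psi(C^a)=y$.
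On the segment from $\Fr_y$ to $C^a$, the footrule equals $y$, while $\xi$ moves continuously from $y^2\le x$ to $\xi(C^a)\ge x$.
\end{proof}

Section~\ref{sec:zero} determines which values of $\xi$ are compatible with $\psi=0$ for PQD and LTD copulas.
Section~\ref{sec:tp2} treats $\TP$ copulas, using a one-dimensional inequality that is proved in the appendix.
Section~\ref{sec:tm} gives the bound for TM copulas and the asymptotics as $\xi\to1$.

\section{Vanishing footrule}\label{sec:zero}

For a PQD copula, $\psi=0$ fixes the diagonal, and this in turn restricts $h$ on both sides of it.

\begin{lemma}\label{lem:diag}
If $C$ is PQD and $\psi(C)=0$, then $C(v,v)=v^2$ for all $v$.
Further, $h(u,v)\ge u$ for $u<v$ and $h(u,v)\le u$ for $u>v$.
\end{lemma}

\begin{proof}
The continuous function $C(v,v)-v^2\ge0$ has integral zero, so it vanishes.
Since $C$ is $2$-increasing and $C\ge\Pi$,
\begin{align*}
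C(u',v)-C(u,v)&\ge C(u',u)-C(u,u)\ge u(u'-u)&&\text{for }u<u'\le v,\\
C(u',v)-C(u,v)&\le C(u',u')-C(u,u')\le u'(u'-u)&&\text{for }v\le u<u'.
\end{align*}
Divide by $u'-u$ and let $u'\downarrow u$.
\end{proof}

\subsection{The PQD region}

\begin{theorem}[Attainable region for PQD copulas]\label{thm:pqd}
We have
\[
\RR_\PQD=\{(x,y)\in[0,1]^2\mid0<y\le\sqrt x\}\ \cup\ \bigl([0,\tfrac12)\times\{0\}\bigr).
\]
\end{theorem}

\begin{proof}
PQD copulas satisfy $0\le\psi\le\sqrt\xi$.
If $\psi(C)=0$, Lemma~\ref{lem:diag} gives
\begin{equation}\label{eq:pqd_chord}
h^2\le uh\quad\text{for }u>v,\qquad h^2\le uh+h-u\quad\text{for }u<v.
\end{equation}
Using $\int_0^1uh\de u=v-\int_0^1C\de u$ and $\int_0^v(h-u)\de u=v^2/2$, we obtain
\begin{equation}\label{eq:pqd_bound}
\xi(C)\le\frac12-6\iint(C-\Pi).
\end{equation}
Since $\xi(\Pi)=0$, it follows that $\xi(C)<\frac12$.

To approach $\frac12$, divide the unit square into $N$ vertical strips of equal width and cut each strip along the diagonal.
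On each of the $2N$ pieces, replace Lebesgue measure by the comonotone measure with the same two marginals.
This can only increase the distribution function, so the sum of the new measures defines a copula $C_N\ge\Pi$.
It agrees with $\Pi$ on the lines $u=i/N$, whence $C_N\to\Pi$ uniformly.

For a piece below the diagonal, the two marginal quantile functions are ordered, so the new measure is again carried by $\{v\le u\}$.
The mass that it gives to $[0,t]^2$ is then determined by its first marginal and is unchanged.
The symmetric argument applies above the diagonal, and therefore $\psi(C_N)=0$.
All marginals are atomless, so each comonotone measure is carried by a graph.
Consequently, the conditional law of $C_N$ at $u$ has mass $u$ at one point of $[0,u]$ and mass $1-u$ at one point of $[u,1]$.
This gives equality in \eqref{eq:pqd_chord} and \eqref{eq:pqd_bound}, so $\xi(C_N)\to\frac12$.

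If the strips are not cut, the same construction gives the copula of $(U,NU\bmod1)$ for uniform $U$.
It is PQD, has $\xi=1$ and tends to $\Pi$, so $\phi_\PQD(1)=0$.
Lemma~\ref{lem:fill} now supplies all the claimed points.
\end{proof}

\subsection{The LTD threshold}

We first describe the extremal copula.
Let
\[
(s(v),r(v)):=
\begin{cases}
\bigl(1-\sqrt{1-v^2},\ v\bigr),&v\le\frac35,\\[3pt]
\bigl(\frac{3v-1}4,\ \frac{3-v}4\bigr),&v\ge\frac35.
\end{cases}
\]
Then $0\le s\le r\le v$, the function $s$ is increasing, and substitution shows that
\begin{equation}\label{eq:j}
j(v):=1-(1-s)^2=v^2-(v-r)^2.
\end{equation}
Define
\[
h^*(u,v):=\begin{cases}1,&u<s(v),\\u,&s(v)\le u<r(v),\\v,&u\ge r(v),\end{cases}
\qquad
C^*(u,v):=\begin{cases}u,&u<s(v),\\\frac12(j(v)+u^2),&s(v)\le u<r(v),\\uv,&u\ge r(v).\end{cases}
\]

\begin{proposition}[Closed-form $\xi$ and $\psi$ for $C^*$]\label{prop:cstar}
$C^*$ is an LTD copula with $\psi(C^*)=0$ and
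\[
\xi(C^*)=x_0:=\frac34\arcsin\frac35-\frac3{10}\approx0.1826.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:j}, $C^*(u,v)=\int_0^uh^*(t,v)\de t$.
Fix $u$ and note that $u<r(v)$ if and only if $u<v<3-4u$.
The function of $v$ that equals $u$ on this interval and $v$ elsewhere is non-decreasing.
Raising it to one on the upper interval $\{v\mid s(v)>u\}$ gives $h^*(u,\cdot)$, so $C^*$ is a copula.
It is LTD because $(j+u^2)/(2u)$ is non-increasing for $u^2\le j$, and $j=r(2v-r)\ge r^2$.
As $r\le v$, its diagonal is $v^2$.
Finally,
\[
\int_0^1(h^*-v)^2\de u=s(1-v)^2+\frac{(v-s)^3-(v-r)^3}3
=\begin{cases}
\frac13(1-v^2)^{3/2}-\frac13(1-v)^2(1+2v),&v\le\frac35,\\[3pt]
\frac14v(1-v)-\frac5{48}(1-v)^3,&v\ge\frac35.
\end{cases}
\]
The two ranges contribute $\frac34\arcsin\frac35-\frac{48}{125}$ and $\frac{21}{250}$ to $\xi(C^*)$.
\end{proof}

\begin{theorem}[Threshold for LTD copulas]\label{thm:ltd}
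Every LTD copula with $\psi(C)=0$ satisfies $\xi(C)\le x_0$, with equality only for $C=C^*$.
Moreover, $\phi_\LTD(x)>0$ for $x>x_0$, and the part of $\RR_\LTD$ over $[0,x_0]$ is exactly $\{0\le y\le\sqrt x\}$.
\end{theorem}

\begin{proof}
For any copula, put $e:=m-v$ and
\[
I(v):=\int_0^v\Bigl(\frac{e^2}2+(v-2u)e\Bigr)\de u,\qquad J(C):=6\int_0^1I(v)\de v.
\]
Expand $(h-u)(m-h)$ in terms of $h-v$ and $e$.
By \eqref{eq:parts} for $P=ue$, and since $\int_0^v(u-v)(h-v)\de u=-\int_0^vue\de u$, we get
\begin{equation}\label{eq:identity}
\int_0^v(h-v)^2\de u=I(v)+\frac v2\,e(v,v)^2-\int_0^v(h-u)(m-h)\de u.
\end{equation}
Let $C$ be LTD with $\psi(C)=0$.
Then $m(v,v)=v=m(1,v)$, so $C=\Pi$ on $\{u\ge v\}$.
On $\{u<v\}$ we have $u\le h\le m$ by Lemma~\ref{lem:diag}.
Hence $\xi(C)\le J(C)$, and equality holds for $C^*$.

\smallskip
\emph{Maximizing $J$.}
Although $J$ is convex in $C$, it becomes concave in terms of the level sets of $m$.
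Fix $v\in(0,1)$.
For $y\in(v,1)$, write $\{u\mid m(u,v)>y\}=(0,\lambda(y))$ with $0\le\lambda(y)<v$.
By continuity, $C(\lambda(y),v)=y\lambda(y)$.
Set
\[
k(y):=2C(\lambda(y),v)-\lambda(y)^2=y^2-(y-\lambda(y))^2.
\]
By Lemma~\ref{lem:diag}, $u\mapsto2C(u,v)-u^2$ is non-decreasing on $[0,v]$.
Thus $k$ is non-increasing with values in $[0,v^2]$.
For $C^*$ we have $\lambda(y)\in(s,r)$, so that $k\equiv j$.
Fubini's theorem gives
\[
I(v)=\int_0^v\!\int_v^{m(u,v)}(y-2u)\de y\de u=\int_v^1\lambda(y)\bigl(y-\lambda(y)\bigr)\de y=\int_v^1\Phi(y,k(y))\de y,
\]
where $\Phi(y,k):=y\sqrt{y^2-k}-y^2+k$ is strictly concave in $k$.
The derivative
\[
\gamma(y):=\partial_2\Phi(y,j)=1-\frac y{2\sqrt{y^2-j}}
\]
is non-decreasing and integrable on $(v,1)$, and \eqref{eq:j} yields $\int_v^1\gamma=\frac12(1-v-r+s)$.
This integral is zero for $v\ge\frac35$.
For $v<\frac35$ it equals $1-v-\frac12\sqrt{1-v^2}>0$, and then $k\le v^2=j$.
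In both cases, concavity and Chebyshev's integral inequality give
\[
I(v)-\int_v^1\Phi(y,j)\de y\le\int_v^1\gamma\cdot(k-j)\de y\le\frac1{1-v}\int_v^1\gamma\de y\int_v^1(k-j)\de y\le0.
\]
The first inequality is strict unless $k=j$ a.e.
As $k$ determines $\lambda$, and hence $C(\cdot,v)$, we conclude that $J(C)\le J(C^*)=x_0$, with equality only for $C=C^*$.

\smallskip
\emph{Positivity beyond $x_0$.}
This needs a separate argument, since $\xi$ is not continuous under uniform convergence.
Suppose that $C_i$ are LTD with $\xi(C_i)=x$ and $\psi(C_i)\to0$.
Along a subsequence, $C_i$ converges uniformly to an LTD copula $C$ with $\psi(C)=0$.
On $\Delta:=\{u>v\}$, we have $(h_i-v)_+\le m_i-v\to0$ boundedly, while $\iint_\Delta(h_i-v)=-\psi(C_i)/6\to0$.
Therefore $\|h_i-v\|_{L^1(\Delta)}\to0$.

For $v'<u<v$, monotonicity of $h_i(u,\cdot)$ gives $(u-h_i(u,v))_+\le u-v'+|h_i(u,v')-v'|$.
Averaging over $v'\in(u-\varepsilon,u)$ when $u>\varepsilon$, we find
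\[
\iint_{u<v}(u-h_i)_+\le\varepsilon+\varepsilon^{-1}\|h_i-v\|_{L^1(\Delta)}
\qquad\text{for all }\varepsilon>0,
\]
so the left side tends to zero.
Since $0\le m_i-h_i\le1$, we have $-(h_i-u)(m_i-h_i)\le(u-h_i)_+$.
Now \eqref{eq:identity} and dominated convergence give $x\le J(C)\le x_0$.

The last assertion follows from Proposition~\ref{prop:cstar} and Lemma~\ref{lem:fill}.
\end{proof}

\section{Totally positive copulas}\label{sec:tp2}

We use two elementary facts.
First, products and positive powers of $\TP$ functions are $\TP$, and so is $\min\{a(u),b(v)\}$ for positive non-decreasing $a,b$.
Second, a positive $\TP$ function on $(0,1]^2$ that is non-decreasing in each argument and has uniform margins extends to a copula.
Indeed, if its values at the corners of a rectangle are $c_{00},c_{01},c_{10},c_{11}$, then
\[
c_{11}-c_{01}-c_{10}+c_{00}\ge(c_{01}-c_{00})(c_{10}-c_{00})/c_{00}\ge0.
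\]
With $a(t):=\alpha+(1-\alpha)t$ we have $\Fr_\alpha(u,v)=a(u)a(v)\min\{u/a(u),v/a(v)\}$, so the Fr\'echet copulas are $\TP$.
The same holds for
\[
G_p(u,v):=\max\{u,p\}\,\min\Bigl\{\frac u{\max\{u,p\}},\,v\Bigr\},\qquad p\in[0,1],
\]
the gluing of $M$ and $\Pi$ at $u=p$ in the sense of \cite{siburg}.
Here $K(v)=(1-p)v(1-v)$ and $G_p(v,v)=v\max\{v,p\}$, so that $(\xi(G_p),\psi(G_p))=(p,p^3)$.

\subsection{A cubic lower boundary}

To relate $\xi$ to the diagonal, we bound a $\TP$ copula by a product with the same diagonal.

\begin{lemma}[Product majorant]\label{lem:factor}
For every $\TP$ copula $C$, there are continuous $f,g\colon(0,1]\to(0,\infty)$ with $f(1)=g(1)=1$ such that $f$ is non-decreasing, $f(u)/u$ and $g(v)/v$ are non-increasing, and
\[
C(u,v)\le f(u)g(v)\quad\text{on }(0,1]^2,\qquad\text{with equality for }u=v.
\]
\end{lemma}

\begin{proof}
As $C\ge\Pi$, the function $\log C$ is locally Lipschitz on $(0,1]^2$.
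Put
\[
\ell(t,v):=\limsup_{N\to\infty}N\log\frac{C(t,v)}{C(t-1/N,v)}.
\]
This Borel function is non-decreasing in $v$ by total positivity, so $0\le\ell(t,v)\le\ell(t,1)=1/t$.
Hence $f(u):=\exp(-\int_u^1\ell(t,t)\de t)$ has the required properties.
Both for $u\ge v$ and for $u\le v$,
\[
\log\frac{C(u,v)}{C(v,v)}=\int_v^u\ell(t,v)\de t\le\int_v^u\ell(t,t)\de t=\log\frac{f(u)}{f(v)}.
\]
Take $g(v):=C(v,v)/f(v)=\max_uC(u,v)/f(u)$.
Then $g(v)/v$ is non-increasing, because total positivity makes each $C(u,v)/v$ non-increasing in $v$.
\end{proof}

\begin{theorem}[Attainable region for $\TP$ copulas with $\xi\le\frac13$]\label{thm:tp2}
Every $\TP$ copula with $\xi(C)\le\frac13$ satisfies
\[
\psi(C)\ge\xi(C)^3,
\]
with equality only for $C=G_{\xi(C)}$.
Moreover, $\RR_{\TP}$ contains $\{(x,y)\in[0,1]^2\mid x^3\le y\le\sqrt x\}$, and the two sets coincide over $x\in[0,\frac13]$.
\end{theorem}

\begin{proof}
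With $f,g$ from Lemma~\ref{lem:factor}, let $z(u):=f(u)/u\ge1$ and $\eta(v):=g(v)/v\ge1$.
Then
\begin{equation}\label{eq:psi_split}
\psi(C)=6\int_0^1u^2(z(u)-1)\de u+R,\qquad R:=6\int_0^1vf(v)(\eta(v)-1)\de v\ge0.
\end{equation}
For $t\ge1$, define
\[
H(t,v):=\int_0^1\min\{1,\,v/u,\,tvz(u)\}^2\de u.
\]
From $C\le\min\{u,v,f(u)g(v)\}$ and \eqref{eq:chord} we get
\begin{equation}\label{eq:xi_H}
\xi(C)\le3\iint m^2-1\le3\int_0^1H(\eta(v),v)\de v-1.
\end{equation}
The main step is to show that $\eta$ can be replaced by $1$ at a price controlled by $R$:
\begin{equation}\label{eq:price}
\int_0^1\bigl(H(\eta(v),v)-H(1,v)\bigr)\de v\le R,\qquad\text{strictly unless }\eta\equiv1.
\end{equation}
The function $H(\cdot,v)$ is absolutely continuous with
\[
\partial_1H(t,v)=\int_0^12tv^2z(u)^2\,\1_{\{tvz(u)<1,\ tf(u)<1\}}\de u.
\]
Fix $t>1$ such that $\{v\mid\eta(v)>t\}=(0,b)$ is non-empty.
Integrating first in $v$,
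\begin{align*}
\int_0^b\partial_1H(t,v)\de v
&=\frac{2t}3\int_{\{tf<1\}}z^2\min\Bigl\{b,\frac1{tz}\Bigr\}^3\de u\\
&\le\frac{2b}{3t}\int_{\{tf<1\}}\min\{1,tbz\}^2\de u
\le\frac{2b}{3t}H(t,b),
\end{align*}
where the last step uses $tbz(u)<b/u$ on $\{tf<1\}$.
Extend $f$ by $1$ to $[1,\infty)$.
Lemma~\ref{lem:hardy} applies to $P(u):=\min\{u,1,tf(bu)\}$ and gives
\[
H(t,b)\le b\int_0^\infty\frac{P(u)^2}{u^2}\de u<9b\int_0^1u\,tf(bu)\de u=\frac{9t}b\int_0^bvf(v)\de v.
\]
Thus $\int_{\{\eta>t\}}\partial_1H(t,v)\de v<6\int_{\{\eta>t\}}vf(v)\de v$, and integration over $t>1$ proves \eqref{eq:price}.

Since $f\le1$, we have $\int_0^1H(1,v)\de v=\iint\min\{1,vz(u)\}^2=\int_0^1(1-\frac2{3z})\de u$.
So \eqref{eq:xi_H} and \eqref{eq:price} yield $\xi(C)\le2\int_0^1(1-1/z)\de u+3R$.
Let $p:=\xi(C)\in(0,\frac13]$, the case $\xi(C)=0$ being that of $\Pi=G_0$.
Then $1/(3p^2)\ge3$, and \eqref{eq:psi_split} gives
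\[
p-\frac{\psi(C)}{3p^2}\le2\int_0^1\Bigl(1-\frac1z-\frac{u^2}{p^2}(z-1)\Bigr)\de u\le2\int_0^p\Bigl(1-\frac up\Bigr)^2\de u=\frac{2p}3,
\]
because the integrand has the unique maximizer $z=\max\{1,p/u\}$ on $[1,\infty)$.
This says that $\psi(C)\ge p^3$.
Equality forces this choice of $z$, then $\eta\equiv1$ by \eqref{eq:price}, and $m=\min\{1,vz\}$ by \eqref{eq:xi_H}.
Hence $C=G_p$.

For the inclusion, consider the $\TP$ copulas $G_p^{1-t}(\Fr_p)^t$ with $(p,t)\in[0,1]^2$.
Their first partial derivative at $(u,v)\in(0,1)^2$ is continuous in $(p,t)$ unless $u\in\{v,p,pv\}$.
By dominated convergence, $(\xi,\psi)$ is a continuous function of $(p,t)$.
It maps the boundary of the parameter square once around the Jordan curve formed by $y=x^3$ and $y=\sqrt x$.
By homotopy invariance of the winding number, it attains every point inside this curve.
\end{proof}

A weaker form of the cubic bound holds without any restriction on $\xi$.
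It also shows that the threshold in Theorem~\ref{thm:ltd} is an effect of asymmetry.

\begin{proposition}\label{prop:two_sided}
Suppose that $C$ and its transpose $C^\top(u,v):=C(v,u)$ are both LTD, as is the case for $\TP$ copulas and for symmetric LTD copulas.
Then $\xi\le\psi^{1/3}+\psi-\psi^{4/3}$.
\end{proposition}

\begin{proof}
Let $k(u):=C(u,u)/u^2\in[1,1/u]$.
The assumptions give $m\le\min\{1,vk(u)\}$ for $u\le v$ and $m\le\min\{vk(v),v/u\}$ for $u\ge v$.
Integrating over the two triangles,
\[
\iint m^2\le\int_0^1\Bigl(1-\frac2{3k}-\frac{k^2u^3}3\Bigr)\de u+\int_0^1\bigl((2k-1)u^2-k^2u^3\bigr)\de u.
\]
With \eqref{eq:chord}, this becomes $\xi-\psi\le\int_0^1(3-2/k-4k^2u^3)\de u$.
If $\psi=0$, then $k\equiv1$ and we are done.
Otherwise let $p:=\psi^{1/3}$ and $k_p(u):=\max\{1,p/u\}$, so that $\int_0^1u^2(k-k_p)\de u=0$.
The integrand is concave in $k$.
Its derivative at $k_p(u)$ is $u^2\beta(\max\{u,p\})$, where $\beta(t):=2/t^2-8t$ is decreasing.
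Since $k\ge k_p$ on $[p,1]$, we have $\int_0^1u^2\beta(\max\{u,p\})(k-k_p)\de u\le0$.
Hence $\xi-\psi$ is at most the value of the integral at $k_p$, which is $p-p^4$.
\end{proof}

\subsection{A self-similar two-parameter family}

We now show that Theorem~\ref{thm:tp2} needs some restriction on $\xi$.
Let $0<q\le p<1$ and $a:=pq$.
Define $T\colon(0,1]\to(0,1]$ by
\[
T(t):=t/p\ \text{ on }(a,p],\qquad T(t):=qt\ \text{ on }(p,1],\qquad T(at)=aT(t).
\]
This bijection preserves the measure $\Lambda(\mathrm dt):=\mathrm dt/t$.
Following the exponent measure construction of max-infinitely divisible laws \cite{balkema}, put
\begin{equation}\label{eq:gpq}
G_{p,q}(u,v):=\exp\bigl(-\Lambda\{t\mid t>u\text{ or }T(t)>v\}\bigr)=v\exp\Bigl(-\int_u^1\1_{\{T(t)\le v\}}\frac{\mathrm dt}t\Bigr).
\end{equation}

\begin{proposition}[Closed-form $\xi$ and $\psi$ for $G_{p,q}$]\label{prop:gpq}
$G_{p,q}$ is a $\TP$ copula with
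\[
1-\xi=\frac{(1-p)\bigl(1-q^3-3pq^2(1-q)\bigr)}{1-p^2q^2},\qquad
1-\psi=\frac{1-p^3-3pq^2(1-p)}{1-p^2q^2}.
\]
In particular, $\phi_{\TP}(x)<x^3$ for all $x\in[0.53,1)$.
\end{proposition}

\begin{proof}
The first expression in \eqref{eq:gpq} is non-decreasing in each argument and has uniform margins, and the second is $\TP$.
So $G_{p,q}$ is a $\TP$ copula.

For $v\in(q,1]$ we have $\{T\le v\}=(0,pv]\cup(p,1]$, so $G_{p,q}(\cdot,v)=G_p(\cdot,v)$.
For $v\in(a,q]$ we have $\{T\le v\}=(0,a]\cup(p,v/q]$, so $h(\cdot,v)=\1_{(0,a]}+q\1_{(p,v/q]}$.
Therefore
\[
(K(v),d(v))=\begin{cases}
\bigl((1-q)(v-a),\ v-a\bigr),&a<v\le q,\\[2pt]
\bigl((1-p)v(1-v),\ v(1-\max\{v,p\})\bigr),&q<v\le1.
\end{cases}
\]
Further, $G_{p,q}(au,av)=aG_{p,q}(u,v)$, and $G_{p,q}(u,v)=v$ for $v\le a\le u$.
Hence $K(av)=aK(v)$ and $d(av)=ad(v)$.
The integrals of $K$ and $d$ over $(0,1]$ are thus $(1-a^2)^{-1}$ times those over $(a,1]$, which gives the formulas.

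As $q\to0$, they yield $\xi=p+O(q^2)$ and
\[
\psi-\xi^3=p(1-p)(3-p-10p^2+2p^3)\,q^2+O(q^3),
\]
uniformly in $p$.
The cubic factor is decreasing on $[0,1]$ and negative at $0.53$.
Given $x\in[0.53,1)$ and small $q$, choose $p=x+O(q^2)$ with $\xi=x$.
Then $\psi<x^3$.
\end{proof}

\section{Tail monotonicity and strong dependence}\label{sec:tm}

In this section we treat LTD and TM copulas in parallel, with the notation
\[
\begin{array}{llll}
\text{LTD case:}&w(u):=u,&N:=M,&\omega:=\int_0^1w=\frac12,\\[3pt]
\text{TM case:}&w(u):=u(1-u),&N:=M-\Pi,&\omega:=\int_0^1w=\frac16.
\end{array}
\]
In both cases, $w$ and $N(\cdot,v)$ are $1$-Lipschitz and $N(v,v)=w(v)$.
The gap $\Gamma:=M-C$ satisfies $0\le\Gamma\le N$.
Since $0\le h\le1$, it also satisfies $\Gamma(u,v)\le\Gamma(v,v)=d(v)$.

\begin{lemma}\label{lem:slices}
In both cases, and for every $v\in(0,1)$,
\begin{equation}\label{eq:slices}
K(v)\ge\frac{d(v)^2}{w(v)}\qquad\text{and}\qquad K(v)\ge\int_0^1\frac{\Gamma\,(N-\Gamma/2)}{w(u)^2}\de u.
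\end{equation}
In particular, $1-\xi\ge(1-\psi)^2/(6\omega)$.
\end{lemma}

\begin{proof}
Note that $\int_v^1h\de u=\int_0^v(1-h)\de u=d$.
For $u>v$, LTD gives $1-h\ge1-m(v,v)=d/v$, so this range contributes at least $d^2/v$ to $K$.
For $u<v$, RTI gives $h\ge n(v,v)=d/(1-v)$, so in the TM case this range contributes at least $d^2/(1-v)$.
This proves the first bound, and the last assertion follows from it by the Cauchy--Schwarz inequality.

The first inequality in \eqref{eq:chord} is an equality for $M$, for which $\int_0^1h^2\de u=v$.
Subtracting gives $K\ge\frac12\int_0^1(M^2-C^2)u^{-2}\de u$, which is the second bound in the LTD case.
In the TM case, let $E(u):=C(u,v)-uv$.
Then $(m-h)(h-n)\ge0$ reads
\[
E'^2\le\frac{EE'}u-\frac{EE'}{1-u}+\frac{E^2}{u(1-u)}.
\]
By \eqref{eq:parts} for $E$ and for $E(1-\cdot)$, we obtain $\int_0^1E'^2\le\frac12\int_0^1E^2/w^2$, again with equality for $M$.
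As $K=v(1-v)-\int_0^1E'^2$, it follows that $K\ge\frac12\int_0^1(N^2-E^2)/w^2$.
Now insert $E=N-\Gamma$.
\end{proof}

\subsection{A bound for tail monotone copulas}

\begin{theorem}[Lower bound for TM copulas]\label{thm:tm}
Every TM copula satisfies
\[
\psi(C)\ge1-\sqrt{1-\xi(C)},
\]
and hence $\xi\le2\psi$.
Moreover, $\phi_\TM(x)=x/2+O(x^2)$ as $x\to0$, and the constant $2$ cannot be lowered even for symmetric TM copulas.
\end{theorem}

\begin{proof}
The inequality is Lemma~\ref{lem:slices} with $\omega=\frac16$.
For sharpness, we smooth the function $(1-\theta)uv+\theta\max\{u,v\}$ and truncate it at $M$.
For $\theta\in(0,\frac12)$ and $r:=\theta/(2-2\theta)$, let $\chi(t):=\theta|t|/2$ for $|t|\ge r$ and $\chi(t):=\theta(t^2+r^2)/(4r)$ for $|t|<r$.
Then $\chi(t)\ge\theta|t|/2$, $|\chi'|\le\theta/2$, and $\chi'$ is $(1-\theta)$-Lipschitz.
Define the symmetric functions
\[
Q(u,v):=(1-\theta)uv+\tfrac\theta2(u+v)+\chi(u-v),\qquad C_\theta:=\min\{M,Q\}.
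\]
The derivative $\partial_1Q$ is non-decreasing in $v$, and
\begin{equation}\label{eq:Q}
Q\ge(1-\theta)uv+\theta\max\{u,v\},\qquad(1-\theta)v\le\partial_1Q\le(1-\theta)v+\theta.
\end{equation}
In particular, $Q\ge\Pi$, so $C_\theta$ has the boundary values of a copula, and both partial derivatives of $Q$ lie in $[0,1]$.
For fixed $u$, the set $\{v\mid v<\min\{u,Q\}\}$ is therefore a lower interval, and $\{v\mid u<\min\{v,Q\}\}$ is an upper interval.
The function $h$ that equals $0$ on the first, $1$ on the second and $\partial_1Q$ in between is a version of $\partial_1C_\theta$ and is non-decreasing in $v$.
So $C_\theta$ is a copula.
By \eqref{eq:Q}, $u\,\partial_1Q\le Q$ and $(1-u)\partial_1Q\ge v-Q$.
Thus $Q/u$ and $(v-Q)/(1-u)$ are non-increasing in $u$.
Both properties pass to the minimum with $M$, so $C_\theta$ is TM.

From $C_\theta\le Q$ we get $\psi(C_\theta)\le\theta+6\chi(0)=\theta+O(\theta^2)$.
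By \eqref{eq:Q}, $h=0$ for $u>v/(v+\theta(1-v))$ and $h=1$ for $u<\theta v/(1-v+\theta v)$.
These two regions contribute equally to $6\iint(h-v)^2$, so
\[
\xi(C_\theta)\ge12\theta\int_0^1\frac{v^2(1-v)}{v+\theta(1-v)}\de v\ge12\theta\int_0^1\bigl(v-\theta(1-v)\bigr)(1-v)\de v=2\theta-4\theta^2.
\]
For small $x$, the choice $\theta=x/2+x^2$ gives $\xi(C_\theta)\ge x$.
As $\phi_\TM$ is non-decreasing, $\phi_\TM(x)\le x/2+O(x^2)$.
\end{proof}

\subsection{The lower boundary near $M$}

The first bound in \eqref{eq:slices} treats each level $v$ separately, and near $M$ this loses a factor of two in $1-\xi$.
We recover it by linking different levels through the inequality $C(u,v)+C(v,u)\le C(u,u)+C(v,v)$, which underlies the diagonal copulas of \cite{fredricks}.
The matching examples are modelled on the shuffles of $M$ that swap adjacent intervals, which are extremal for the pair $(\rho,\psi)$, see \cite{kokol,ansariOT}.
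Here the interval lengths are proportional to $w$, and just enough mass is moved to obtain the tail conditions.

\begin{theorem}[Square-root law]\label{thm:near_one}
As $x\to1$,
\begin{align*}
\phi_\A(x)&=1-\sqrt{\tfrac32(1-x)}+O(1-x)\qquad\text{for }\A\in\{\LTD,\TP\},\\
\phi_\TM(x)&=1-\sqrt{\tfrac12(1-x)}+O(1-x).
\end{align*}
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Since $\TP$ implies LTD, it suffices to show that $1-\psi\le\sqrt{3\omega(1-x)}+O(1-x)$ whenever $\xi=x$, in the LTD case and in the TM case.
For $\varepsilon\in(0,\frac14]$, consider the symmetric band and weight
\[
S:=\bigl\{(u,v)\in(0,1)^2\bigm||u-v|\le\varepsilon\min\{w(u),w(v)\}\bigr\},\qquad
\vartheta(u,v):=\frac1{\max\{w(u),w(v)\}}.
\]
The section $S_v$ lies in $\{|u-v|\le\varepsilon w(v)\}$, where $|w(u)-w(v)|\le\varepsilon w(v)$.
For $v<1-\varepsilon$, it contains the whole interval $\{|u-v|\le\varepsilon(1-\varepsilon)w(v)\}$.
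Hence
\begin{equation}\label{eq:band}
2\varepsilon(1-2\varepsilon)\1_{\{v<1-\varepsilon\}}\le\int_{S_v}\vartheta\de u\le2\varepsilon,
\qquad\int_{S_v}\vartheta\,|u-v|\de u\le\varepsilon^2w(v).
\end{equation}
We claim that
\begin{equation}\label{eq:linear}
K(v)\ge(1-4\varepsilon)\int_{S_v}\vartheta\,\Gamma\de u.
\end{equation}
If $d(v)\ge2\varepsilon w(v)$, the first bound in \eqref{eq:slices} gives $K\ge2\varepsilon d$, and the claim follows from $\Gamma\le d$ and \eqref{eq:band}.
Otherwise, on $S_v$,
\[
\frac{N-\Gamma/2}{w(u)^2}\ge\frac{(1-2\varepsilon)w(v)}{(1+\varepsilon)^2w(v)^2}\ge(1-4\varepsilon)\vartheta,
\]
and the claim follows from the second bound in \eqref{eq:slices}, whose integrand is non-negative.

As $C$ is $2$-increasing, $\Gamma(u,v)+\Gamma(v,u)\ge d(u)+d(v)-|u-v|$.
Let $D:=\int_0^1d$.
By symmetry of $S$ and $\vartheta$, by \eqref{eq:band}, and because $d(v)\le1-v$,
\[
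\iint_S\vartheta\,\Gamma\ge\iint_S\vartheta\cdot\Bigl(d(v)-\frac{|u-v|}2\Bigr)\ge2\varepsilon(1-2\varepsilon)\Bigl(D-\frac{\varepsilon^2}2\Bigr)-\frac{\varepsilon^2\omega}2.
\]
We may assume $D>0$.
By Lemma~\ref{lem:slices}, $6D=1-\psi\le\sqrt{3(1-x)}$, so $\varepsilon:=2D/\omega$ is admissible for $x$ close to one.
Integrating \eqref{eq:linear} then gives, with absolute constants,
\[
1-x\ge\frac{12D^2}\omega\bigl(1-O(D)\bigr)\ge\frac{(1-\psi)^2}{3\omega}\bigl(1-O(\sqrt{1-x})\bigr),
\]
as required.

\smallskip
\emph{Upper bound.}
It suffices to find copulas in the class, indexed by $q\in(0,1)$, for which $\psi$ is continuous in $q$ and
\begin{equation}\label{eq:target}
1-\xi=(1-q)(1-\psi),\qquad1-\psi=3\omega(1-q)+O\bigl((1-q)^2\bigr)\quad\text{as }q\to1.
\end{equation}
Indeed, every $x<1$ close to one is then a value of $\xi$, and the corresponding $\psi$ has the asserted expansion.
For $\TP$ and LTD, take $G_{q,q}$.
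By Proposition~\ref{prop:gpq}, it satisfies \eqref{eq:target} with
\[
1-\psi=(1-q)\frac{1+2q+3q^2}{1+q+q^2+q^3}.
\]

For TM, let $a_i:=1/(1+q^i)$ for $i\in\mathbb Z$, and consider a block $(a,c,b):=(a_{2i},a_{2i+1},a_{2i+2})$.
Then
\begin{equation}\label{eq:odds}
c-a=(1-q)c(1-a),\qquad b-c=(1-q)b(1-c).
\end{equation}
Define four functions of $v\in[a,b]$ by
\[
(\nu,\mu,A,B):=\begin{cases}
\Bigl(\dfrac{v-a}{1-a},\ q+(1-q)v,\ a,\ \dfrac v{q+(1-q)v}\Bigr),&a\le v\le c,\\[10pt]
\Bigl((1-q)v,\ \dfrac vb,\ \dfrac{qv}{1-(1-q)v},\ b\Bigr),&c\le v\le b.
\end{cases}
\]
By \eqref{eq:odds}, they are continuous and non-decreasing, $A$ runs from $a$ to $c$, $B$ runs from $c$ to $b$, and
\begin{equation}\label{eq:relations}
0\le\nu\le v\le\mu\le1,\qquad v=A+(1-A)\nu=c\mu+(1-c)\nu=B\mu.
\end{equation}
Put $h(\cdot,v):=\1_{[0,A)}+\nu\1_{[A,c)}+\mu\1_{[c,B)}$.
This is non-decreasing in $v\in[a,b]$, and it equals $\1_{[0,v)}$ at $v=a$ and at $v=b$, so the blocks fit together.
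By \eqref{eq:relations}, its integral $C(u,v)$ equals
\[
u,\qquad v-(1-u)\nu,\qquad u\mu,\qquad v
\]
on $[0,A]$, $[A,c]$, $[c,B]$ and $[B,1]$, respectively.
Thus $C$ is a copula.
As $\nu\le v\le\mu$, both $m$ and $n$ are non-increasing on each piece, so $C$ is TM.

By \eqref{eq:relations}, $(1-\nu)(c-A)=c(1-\mu)$ and $\mu(B-c)=(1-c)\nu$, so that $K=\nu(1-\mu)$.
Also, $d=(1-v)\nu$ on $[a,c]$ and $d=v(1-\mu)$ on $[c,b]$.
Hence $K=(1-q)d$, which is the first part of \eqref{eq:target}.
For each $v$, the value $d(v)$ is continuous in $q$, and therefore so is $\psi$.

Finally, $v/c$ and $(1-v)/(1-c)$ lie in $[q,1/q]$ on $[a,b]$.
Write $\approx$ for equality up to a factor $1+O(1-q)$ that is uniform over all blocks.
Then $w(v)\approx w(c)$ and $c-a\approx b-c\approx(1-q)w(c)$.
Moreover, $d(v)\approx v-a$ on $[a,c]$ and $d(v)\approx b-v$ on $[c,b]$.
It follows that
\[
\int_a^bd(v)\de v\approx(1-q)^2w(c)^2\approx\frac{1-q}2\int_a^bw(v)\de v.
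\]
Summing over the blocks proves the second part of \eqref{eq:target}.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}[(a)]
\item The example in \cite[Rem.~2.6(d)]{rockel} has $\xi-\psi=\frac16$.
The copula $C^*$ exceeds this gap although its footrule is zero, and the $\TP$ copula $G_{0.58,\,0.28}$ has $\xi-\psi>0.388$.
For TM copulas, Theorem~\ref{thm:tm} gives $\xi-\psi\le\frac14$.
\item Passing to the survival copula preserves $\xi$ and $\psi$ and interchanges LTD and RTI.
All results on $\RR_\LTD$ therefore hold for RTI copulas as well.
\item We have not determined the exact values of $\phi_\LTD$ on $(x_0,1)$, of $\phi_{\TP}$ on $(\frac13,1)$, or of $\phi_\TM$ on $(0,1)$.
By Theorem~\ref{thm:tp2} and Proposition~\ref{prop:gpq}, the point at which $\phi_{\TP}$ first leaves the cubic lies in $[\frac13,0.53]$.
\end{enumerate}
\end{remark}

\appendix
\section{Appendix}

It remains to prove the inequality used for Theorem~\ref{thm:tp2}.

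\begin{lemma}\label{lem:hardy}
Let $P\colon(0,\infty)\to(0,1]$ be non-decreasing, and suppose that $Z(u):=P(u)/u$ is non-increasing and at most one.
Then
\[
\int_0^\infty Z(u)^2\de u<9\int_0^1uP(u)\de u.
\]
\end{lemma}

\begin{proof}
For $u<u'$ we have $0\le P(u')-P(u)\le Z(u)(u'-u)$, so $P$ is $1$-Lipschitz, and $P(0+)=0$.
Put $a:=P(\frac14)$ and $b:=P(1)$.
On $(0,\frac14)$, $(\frac14,1)$ and $(1,\infty)$, the function $Z$ is at most $1$, $4a$ and $b$, respectively.
Letting the upper limit in \eqref{eq:parts} tend to infinity, we get
\[
\frac12\int_0^\infty Z^2=\int_0^\infty ZP'\le a+4a(b-a)+b(1-b)=a+b-(b-2a)^2\le a+b.
\]
On the other hand, $P(u)\ge a\min\{4u,1\}$ and $P(u)\ge bu$ on $(0,1]$.
Use the first estimate below $c:=3^{-1/3}$ and the second above it.
Since $c^2>0.48$ and $a>0$,
\[
\int_0^1uP(u)\de u\ge a\Bigl(\frac{c^2}2-\frac1{96}\Bigr)+b\,\frac{1-c^3}3>\frac29(a+b).\qedhere
\]
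\end{proof}

\end{document}
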